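\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A One-State Proof of the Amortila-Jiang-Xie Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ajx} proved that in discounted batch reinforcement learning (RL),
realizable linear features with good coverage do not determine the value
function, however much data is available. This note proves their result with a
single state and a single unknown reward, in every dimension $d$ at once. The
instance has the fewest states and state-action pairs possible. Its coverage is
$\min\{\gamma^2,1/d\}$ in place of $\gamma^2/d$, and this is also optimal.
\end{abstract}

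\noindent
\citet{ajx}, building on \citet{wfk}, showed that the following problem cannot
be solved. An MDP has discount factor $\gamma\in(0,1)$ and rewards in $[0,1]$.
The learner is given a policy $\pi$, features $\varphi(s,a)\in\RR^d$ of
Euclidean norm at most $1$, and infinitely many independent transitions, with
their rewards, from pairs $(s,a)\sim\mu$. The features are \emph{realizable},
meaning that $Q^\pi=\langle\varphi,\theta\rangle$ for some $\theta$. Their
\emph{coverage}, the least eigenvalue of $\EE_\mu[\varphi\varphi^\top]$, is
$\Theta(1/d)$. The task is to estimate the value of $\pi$.

Their proof, the simplest we know of, hides a reward behind a transition in a
two-state chain, and then takes $d$ copies of the chain. The later constructions
of \citet{csb} and \citet{zan} have further aims and are larger. We show that
both the transition and the copying can be dropped.

\medskip
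Take one state, which we suppress, and actions $a_0,a_1,\dots,a_d$
(Figure~\ref{fig:one}). Action $a_0$ pays $r\in\{0,1\}$ and the others pay $0$.
The policy $\pi$ always plays $a_0$, and $\mu$ is uniform on $a_1,\dots,a_d$.
With $e_i$ the standard basis vectors, $\one$ their sum, and
$c=\min\{1/\gamma,\sqrt d\}$, put
\[
\varphi(a_0)=\frac{c}{d}\,\one,\qquad
\varphi(a_i)=c\gamma\,e_i\quad(1\le i\le d).
\]

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,thick]
\node[circle,draw,minimum size=9mm] (s) {$s$};
\draw[->] (s) to[out=150,in=210,looseness=8]
  node[left,align=right] {$a_1,\dots,a_d$: reward $0$\\ in the data} (s);
\draw[->,dashed] (s) to[out=30,in=-30,looseness=8]
  node[right,align=left] {$a_0$: reward $r$\\ played by $\pi$} (s);
\end{tikzpicture}
\caption{The instance, for every $d$.\label{fig:one}}
\end{figure}

Three checks make up the whole proof.
\begin{itemize}
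\item \textbf{Realizability:} The value of $\pi$ is $V^\pi=r/(1-\gamma)$, and
$Q^\pi(a_0)=V^\pi$, while $Q^\pi(a_i)=\gamma V^\pi$ for $i\ge1$. So
$Q^\pi=\langle\varphi,\theta\rangle$ with $\theta=(V^\pi/c)\one$.

\item \textbf{Coverage:} The feature norms are $c/\sqrt d\le1$ and
$c\gamma\le1$, and
$\EE_\mu[\varphi\varphi^\top]=(c^2\gamma^2/d)\,I=\min\{\gamma^2,1/d\}\,I$.

\item \textbf{Error:} Nothing the learner receives depends on $r$, so its
estimate $\widehat V$ has the same law for $r=0$ and $r=1$. Since
$|\widehat V|+|\widehat V-\frac1{1-\gamma}|\ge\frac1{1-\gamma}$, the expected
error is at least $\frac1{2(1-\gamma)}$ in one of the two cases.
\end{itemize}

\paragraph{Extensions to state features and the controlled setting}
The bound also holds when there is only one policy and the features depend only
on the state, as in the original chain. Give each $a_j$ a state $s_j$ of its
own, in which it is the only action, and send every transition to $s_0$. The
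three checks are unchanged, with $V^\pi$ read as $V^\pi(s_0)$.

Learning the optimal value function needs no new instance: $\pi$ is optimal for
both values of $r$, so $Q^\star=Q^\pi$ and $V^\star=V^\pi$.

\citet{ajx} also remark that, for $d=2$, the learner cannot \emph{act}
near-optimally. This is separate from their proposition, but one more state
gives it for all $d\ge2$. Move $a_0$ to an absorbing state, where it is the only
action. Let $a_1$ lead there with reward $0$, and let $a_2,\dots,a_d$ loop at
the initial state $s$ with reward $\gamma/2$. Keep $\mu$, and use
$\varphi(a_0)=e_1$ and $\varphi(a_i)=\gamma e_i$, so that the coverage is
$\gamma^2/d$. Every policy $\rho$ has $Q^\rho(a_1)=\gamma Q^\rho(a_0)$, so
$\theta_i=Q^\rho(a_i)/\gamma$ realizes $Q^\rho$. Put
$K=\frac{\gamma}{2(1-\gamma)}$. Playing $a_1$ at time
$\tau\in\{0,1,\dots,\infty\}$ earns $K(1-\gamma^\tau)+2rK\gamma^\tau$. This
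misses the optimum by $K\gamma^\tau$ if $r=0$, and by $K(1-\gamma^\tau)$ if
$r=1$. The law of $\tau$ under the learned policy does not depend on $r$, so the
expected loss is at least $K/2$ in one of the two cases. (Their three-state
example yields $K$.)

\medskip
We have proved the proposition of \citet{ajx} in the following explicit form.

\begin{proposition}\label{prop:main}
Let $d\ge1$ and $\gamma\in(0,1)$. There are two one-state MDPs with rewards in
$\{0,1\}$ that share a policy $\pi$, a data distribution, and $d$-dimensional
features of norm at most $1$, such that $Q^\pi=Q^\star$ is realizable in both and
the coverage equals
\[
\min\{\gamma^2,1/d\}\in[\gamma^2/d,\;1/d].
\]
Every batch RL algorithm, possibly randomized and given infinite data, has
\[
\EE\,|\widehat V-V^\pi|\ \ge\ \frac1{2(1-\gamma)}\ >\ \frac12
\]
on one of the two.\footnote{The failure is not confined to the unseen action. At
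each action in the data the two $Q$-values differ by $\gamma/(1-\gamma)$. The
same triangle inequality, averaged over $\mu$, shows that any estimate of $Q^\pi$
has expected $L^1(\mu)$ error at least $\gamma/(2(1-\gamma))$ on one of the two
MDPs.}
\end{proposition}

\paragraph{Final Remark}
The original proof is already short, and we keep its central idea: a rewarding
self-loop is left out of the data, and the values seen in the data are $\gamma$
times its value. At $d=1$ our instance is their chain with its two states merged.
Giving an unseen pair a multiple of the sum of the data features is a device of
\citet{wfk}, as is the safe action used for control. The star-shaped variant
resembles the example of \citet{baird}. What is new here is that these ideas fit
in one state, with the following savings.
\begin{center}
\begin{tabular}{lcccc}
 & states & state-action pairs & unseen rewards & coverage\\ \hline
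\citet{ajx} & $2d$ & $2d$ & $d$ & $\gamma^2/d$\\
Proposition~\ref{prop:main} & $1$ & $d+1$ & $1$ & $\min\{\gamma^2,1/d\}$
\end{tabular}
\end{center}

The smaller instance also proves more. Its data form one infinite trajectory of
a behavior policy, whereas a trajectory in the two-state chain would reveal $r$
at its second step. Moreover, when $d\gamma^2\ge1$ the data features are exactly
$e_1,\dots,e_d$ and the coverage is $1/d$. At that coverage the sample lower
bound of \citet[Theorem~1]{csb} is exponential in $d$, and ours is infinite.
\citet{zan} had already observed, in his larger MDPs, that orthonormal data
features can fail with infinite data.

No entry in the last row of the table can be improved. Positive coverage needs
at least $d$ pairs in the data, and some further pair must be missing, or
infinite data would reveal the finite MDP. The coverage is at most $1/d$ because
$\EE_\mu[\varphi\varphi^\top]$ has trace at most $1$. Finally, suppose that two
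MDPs with the same features and the same law of the data are realized by
parameters that differ by $\delta\ne0$. Their state values differ by at most
$\|\delta\|_2$ everywhere. Subtracting their Bellman equations gives
$|\langle\varphi,\delta\rangle|\le\gamma\|\delta\|_2$ almost surely under $\mu$,
so the coverage is at most $\gamma^2$. This agrees with \citet{csb}, who show
that least-squares policy evaluation succeeds when the coverage exceeds
$\gamma^2$. Hence $\min\{\gamma^2,1/d\}$ is exactly the largest coverage at which
infinite data can leave the value function undetermined.

\end{document}
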